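\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]
\renewcommand{\theprop}{\arabic{section}.\arabic{prop}}
\renewcommand{\thelem}{\arabic{section}.\arabic{lem}}
\renewcommand{\thecor}{\arabic{section}.\arabic{cor}}
\renewcommand{\thedfn}{\arabic{section}.\arabic{dfn}}
\renewcommand{\theexm}{\arabic{section}.\arabic{exm}}
\renewcommand{\therem}{\arabic{section}.\arabic{rem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Fixed-Point State Estimation for Nonlinear Systems: An Exact Contraction Condition and a Gramian Test for Sign-Definite Triangular Dynamics}
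\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsinias and Kitsos reconstruct the state of a nonlinear system with linear output by a fixed-point iteration. They assume a positive definite Gramian and a contraction estimate on arbitrarily short windows. We replace both assumptions by a strictly weaker condition on one window. It is necessary and sufficient for an iteration built on a linear estimator to contract in a weighted uniform norm, and it gives geometric convergence and a noise bound on bounded sets of states. For single-output triangular systems whose measurable couplings keep their signs, we remove the contraction hypothesis on every window satisfying an explicit smallness condition that does not involve the Gramian. There, positivity of the Gramian of the linear part is equivalent to observability, and it makes the least-squares iteration converge, with a ratio independent of the Gramian, to a nearly global minimizer of the output error. Global Lipschitz bounds and uniform excitation then yield a robust hybrid observer.
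\end{abstract}

\begin{IEEEkeywords}
nonlinear systems, observability, state estimation, total positivity, hybrid observers.
\end{IEEEkeywords}

\section{Introduction}
State estimation for nonlinear control systems has been approached through high-gain observers \cite{GHO,Bes,Ber}, switching observers \cite{BT,TBT}, dead-beat observers \cite{KJ} and minimization of the output error \cite{Zim,Kam}. For triangular systems whose couplings may vanish, the designs in \cite{BT,TBT} need smooth couplings and instants at which all of them are nonzero. The high-gain Kalman designs in \cite{Bes,Ber} need locally regular inputs, that is, a lower bound for a rescaled Gramian on short windows, and the gain, hence the window, is chosen in terms of that bound. Recent exact Gramian criteria \cite{Brk} concern linear systems. Minimization applies in great generality, but the problem is nonconvex, and the recent iterative scheme \cite{Kam} is analysed under an assumed local contraction property.

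Our starting point is the work of Tsinias and Kitsos \cite{TK} on systems
\begin{equation}
\dot x=A(t,y,u)x+f(t,y,x,u),\qquad y=C(t,u)x,\qquad x\in\R^n. \tag{1.1}
\end{equation}
Their main result, \cite[Proposition 2.1]{TK}, solves the approximate State Estimation Design Problem (SEDP) under a Gramian assumption A1 and a contraction assumption A2, by an iteration whose window shrinks to a point. Assumption A2 is restrictive: it already fails for $\dot x_1=x_2$, $\dot x_2=x_3+\sin x_2$, $\dot x_3=0$, $y=x_1$. Our purpose is to find the exact condition behind this method, and to show that for a large triangular class it follows from positivity of the Gramian.

Section II gives the general result (Proposition 2.1): a necessary and sufficient condition for contraction in a weighted uniform norm, with convergence on a fixed window. The condition is strictly weaker than A1--A2. For the class of all nonlinearities entering through a given matrix, it is equivalent to observability of every member of the class (Proposition 2.2). Section III treats single-output, fully lower triangular systems with couplings of constant sign. On windows satisfying an explicit bound, positivity of the Gramian is equivalent to observability, and the very map used in \cite{TK} is a contraction in a suitable norm, however ill conditioned the Gramian is (Proposition 3.1). The couplings need never be nonzero simultaneously. To our knowledge, no earlier result gives convergence for this class on a window, and with a ratio, independent of the level of excitation. Section IV derives a hybrid observer under global Lipschitz and uniform excitation assumptions (Proposition 4.1).

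Several tools are borrowed. The separation argument in Section II is that of optimal recovery \cite{MR}, and the exponential weights go back to Bielecki \cite{Bie}. Section III uses the determinant formulas of total positivity \cite{Kar}, a P\'olya-type factorization from the theory of disconjugacy \cite{Cop}, and Rump's inequality for cycle products \cite{Rum}.

\textit{Notations:} $|\cdot|$ is the maximum norm of a vector or the induced norm of a matrix, a prime denotes transposition, and $\one_i$ is the $i$th coordinate vector. For functions on an interval $J$, $\|\cdot\|$ is the uniform norm, $\|\cdot\|_p$ the $L_p$ norm and $\langle\cdot,\cdot\rangle$ the usual inner product of $L_2$. A \emph{weight} is any map $q:J\to\R^n$ whose components lie between two positive constants, and $\|z\|_q:=\sup_{i,t}|z_i(t)|/q_i(t)$. We write $\Lip_q$ for the Lipschitz constant in this norm.

\section{Hypotheses and Main Result}
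Fix a window $J=[t_0,\tau]$, an input $u$, and the output $y$ of a solution of (1.1) defined on $J$. We substitute $u$ and $y$ in the dynamics and write $A(t)$, $C(t)$, $f(t,z)$. We assume that $A$, $C$ and $f(\cdot,0)$ are measurable and essentially bounded, and that $f$ is measurable in $t$ and Lipschitz in $z$ on bounded sets, uniformly in $t$. The solutions of (1.1) with output $y$ are exactly the solutions of $\dot z=A(t)z+f(t,z)$ with $Cz=y$.

\begin{dfn}
Along $(u,y)$, system (1.1) is \emph{observable on $J$} if only one solution $x$ has output $y$. Following \cite{TK}, the \emph{approximate SEDP is solvable on $J$} if $x(t_0)$ is the limit of a sequence of functionals formed from $u$, $y$ and the dynamics without differentiation.
\end{dfn}

Let $f_R(t,z)$ be the value of $f$ after each component of $z$ is clipped to $[-R,R]$. It is globally Lipschitz, and every solution with $\|x\|\le R$ solves
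\begin{equation}
\dot z=A(t)z+f_R(t,z). \tag{2.1}
\end{equation}
Let $\Phi(t,s)$ be the transition matrix of $A$, and put
\begin{equation}
(Vw)(t):=\int_{t_0}^t\Phi(t,s)w(s)\,ds,\qquad
\Psi(t):=\int_{t_0}^t\Phi(s,t_0)'C(s)'C(s)\Phi(s,t_0)\,ds,\qquad \Psi:=\Psi(\tau). \tag{2.2}
\end{equation}

\begin{dfn}
A \emph{linear estimator} is a bounded linear map $K:L_2\to C^0(J;\R^n)$ such that $KCe=e$ whenever $\dot e=Ae$. Given a measurement $\eta\in L_2$, we set $G_K:=V-KCV$ and
\begin{equation}
\F_K(z):=Vf_R(\cdot,z)+K\big(\eta-CVf_R(\cdot,z)\big)=G_Kf_R(\cdot,z)+K\eta,\qquad z\in C^0(J;\R^n). \tag{2.3}
\end{equation}
\end{dfn}

Applying $KC$ to $e-Vw$ shows that
\begin{equation}
\dot e=Ae+w\quad\Longrightarrow\quad e=G_Kw+KCe. \tag{2.4}
\end{equation}
If $\Psi>0$, one linear estimator is the least-squares map
\[
(K_0\eta)(t):=\Phi(t,t_0)\Psi^{-1}\int_J\Phi(s,t_0)'C(s)'\eta(s)\,ds .
\]
We write $G_0:=G_{K_0}$. Apart from the clipping, $\F_{K_0}$ is the map iterated in \cite{TK}. The assumptions of that paper imply the following.

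\noindent\textbf{A1.} $\Psi(t)>0$ for all $t>t_0$ near $t_0$.

\noindent\textbf{A2.} For all $R,\ell>0$ there are arbitrarily short windows $[t_0,t]$ on which $z\mapsto(K_0CVf_R(\cdot,z))(t_0)$ has Lipschitz constant at most $\ell$ in the uniform norm.

Our assumption refers to no estimator. For a weight $q$, let $W_q$ be the closed convex hull in $L_2$ of the functions
\[
\frac{f_R(\cdot,z)-f_R(\cdot,\bar z)}{\|z-\bar z\|_q},\qquad z\ne\bar z\in C^0(J;\R^n).
\]
This set is symmetric and bounded, hence weakly compact. The size of the motions that it can excite without affecting the output is
\begin{equation}
\gamma_q:=\sup\{\|e\|_q:\ \dot e=Ae+w,\ Ce=0\text{ a.e.},\ w\in W_q\},\qquad \gamma(J,R):=\inf_q\gamma_q\in[0,\infty]. \tag{2.5}
\end{equation}

\noindent\textbf{A3.} $\gamma(J,R)<1$ for every $R>0$.

\begin{prop}
(i) For every $R$ and every weight $q$ we have $\inf_K\Lip_q\F_K=\gamma_q$, with $\inf\emptyset=\infty$. Thus some $\F_K$ is a contraction in some norm $\|\cdot\|_q$ if and only if $\gamma(J,R)<1$.

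(ii) Let $\Lip_q\F_K\le\ell<1$. Suppose that $\dot x=Ax+f(t,x)+w$, $\|x\|\le R$ and $\eta=Cx+v$, with $v,w\in L_2$. Then, for every continuous $z_0$, the iterates $z_{\nu+1}=\F_K(z_\nu)$ satisfy
\begin{equation}
\|z_\nu-x\|_q\le\ell^\nu\|z_0-x\|_q+\frac{\|Kv-G_Kw\|_q}{1-\ell}. \tag{2.6}
\end{equation}

(iii) Under A3 the approximate SEDP is solvable on $J$, and (1.1) is observable on $J$.
\end{prop}

\begin{IEEEproof}[Proof of Proposition 2.1]
(i) If $\Psi$ is singular, some nonzero solution of $\dot e=Ae$ has $Ce=0$. Then there is no linear estimator and $\gamma_q=\infty$. Let $\Psi>0$. By convexity and continuity,
\[
\Lip_q\F_K=\sup_{w\in W_q}\|G_Kw\|_q,
\]
and by (2.4) this is at least $\gamma_q$.

The operator $G_0:L_2\to C^0$ is compact, so $\mathcal E:=G_0W_q$ is compact, convex and symmetric. By (2.4), the motions in (2.5) are exactly the $e\in\mathcal E$ with $Ce=0$. Hence
\[
m_i(t):=\max\{e_i(t):e\in\mathcal E,\ Ce=0\}\le\gamma_q\,q_i(t).
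\]
Fix $\varepsilon>0$. The compact convex set $\{(e_i(t),Ce):e\in\mathcal E\}\subset\R\times L_2$ contains the origin and misses $(m_i(t)+\varepsilon,0)$. Strict separation and symmetry give $\psi_{i,t}\in L_2$ with
\[
|e_i(t)-\langle\psi_{i,t},Ce\rangle|\le m_i(t)+\varepsilon\qquad\text{for all }e\in\mathcal E .
\]
Take a finite grid so fine that every $e\in\mathcal E$, and therefore every $m_i$, oscillates by at most $\varepsilon$ on each cell. Define $(T\eta)_i(t):=\langle\psi_{i,t},\eta\rangle$ at the grid points and interpolate linearly in $t$. Then $|e_i(t)-(TCe)_i(t)|\le m_i(t)+3\varepsilon$ for all $e\in\mathcal E$ and $t\in J$. The map $K:=K_0+T(I-CK_0)$ is a linear estimator with $G_K=G_0-TCG_0$. Therefore $\Lip_q\F_K\le\gamma_q+3\varepsilon/\inf q$.

(ii) By (2.4), $\F_K(x)-x=Kv-G_Kw$. Thus $\|z_{\nu+1}-x\|_q\le\ell\|z_\nu-x\|_q+\|Kv-G_Kw\|_q$, which gives (2.6).

(iii) The algorithm below produces functionals that converge to $x(t_0)$ for every solution $x$ with output $y$. They depend only on $u$, $y$ and the dynamics, so that solution is unique.
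\end{IEEEproof}

\begin{center}\textit{Algorithm}\end{center}

\noindent\textbf{Case I:} A bound $\|x\|\le R$ is known. Choose $q$ and $K$ with $\Lip_q\F_K\le\ell<1$, take $\eta=y$ and $z_0=0$, and iterate. By (2.6), $\|z_\nu-x\|\le R\ell^\nu\sup q/\inf q$.

\noindent\textbf{Case II:} No bound is known. We use a diagonal procedure, as in \cite{TK}. For $R=1,2,\ldots$ run Case I until $R\ell^\nu\sup q/\inf q\le2^{-R}$, and put $X_R:=z_\nu(t_0)$. Then $|X_R-x(t_0)|\le2^{-R}$ as soon as $R\ge\|x\|$.

Once $q$ is given, finding $K$ is a convex problem. We give no general procedure for finding $q$. In Proposition 3.1 below, $K=K_0$ and the weight is needed only in the proof.

We next compare A3 with A1--A2 and with observability itself.

\begin{prop}
(i) If $\tilde J\subset J$ is a compact subinterval, then $\gamma(J,R)\le\gamma(\tilde J,R)$.

(ii) A1 and A2 imply $\gamma(J,R)=0$ for every $R$.

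(iii) Let $f=f_0(t)+B(t)g(t,z)$ with $f_0,B\in L_\infty$. Fix a solution $x$ with output $y$, and let $g$ range over all maps with the standing regularity for which $x$ remains a solution. The following are equivalent:
\begin{itemize}
\item[(a)] for every such $g$ the system is observable on $J$;
\item[(b)] there is $s\in J$ at which all solutions of $\dot e=Ae+Bv$, $Ce=0$, $v\in L_\infty$, vanish;
\item[(c)] for every such $g$ and every $R$, $\gamma(J,R)=0$.
\end{itemize}
\end{prop}

Condition (b) is strong observability, in the sense of unknown inputs \cite{Hau}, of the state at a single instant.

\begin{IEEEproof}[Proof of Proposition 2.2]
Put $\beta:=\max_{J\times J}|\Phi|$ and let $L$ be a Lipschitz constant of $f_R$.

(i) Let $\tilde q$ be a weight on $\tilde J$ with finite gain $\tilde\gamma$ in (2.5). Extend it by $q_i(t):=M\exp(\lambda\operatorname{dist}(t,\tilde J))$ outside $\tilde J$. Every $w\in W_q$ restricts to an element of $W_{\tilde q}$ and satisfies $|w(t)|\le Lq_1(t)$ a.e.\ outside $\tilde J$. Variation of constants from the endpoints of $\tilde J$ gives
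\[
\gamma_q\le\max\{\tilde\gamma,\ \beta\tilde\gamma\sup\tilde q/M+\beta L/\lambda\}.
\]
Let $M,\lambda\to\infty$.

(ii) On a window $[t_0,t]$ supplied by A2, the map $\F_{K_0}$ has Lipschitz constant at most $\beta L(t-t_0)+\beta\ell$ for the unit weight. This is arbitrarily small. Apply (i) and Proposition 2.1(i).

(iii) Proposition 2.1 shows that (c) implies (a). Assume (b) and take $q_i(t)=\exp(\lambda|t-s|)$. If $L_g$ is a Lipschitz constant of the clipped $g$, then $W_q$ lies in the closed convex set $\{Bv:|v(t)|\le L_gq_1(t)\}$. Integration from $s$ gives $\gamma_q\le\beta\|B\|_\infty L_g/\lambda$, and (c) follows.

Suppose that (b) fails, and let $Z$ be the linear space of the motions in (b). Two elements of $Z$ that agree at an instant can be concatenated there. By compactness there are $t_0=s_0<\dots<s_m=\tau$ and $e^l\in Z$ without zeros on $[s_{l-1},s_l]$. Let $e\in Z$ have no zero on $[t_0,s_{l-1}]$. If $e(t)$ is never a multiple of $e^l(t)$ on $[s_{l-1},s_l]$, it has no zero there either. Otherwise let $r$ be the first instant of that interval at which it is a multiple, say $e(r)=\mu e^l(r)$. For small $\varepsilon\ne-\mu$, the motion equal to $e+\varepsilon e^l$ up to $r$ and to $(\mu+\varepsilon)e^l$ afterwards has no zero on $[t_0,s_l]$. By induction, some $e\in Z$, with input $v$, has no zero on $J$. For the nonlinearity
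\[
\tilde g(t,z):=g(t,x(t))+v(t)\,\frac{e(t)'(z-x(t))}{e(t)'e(t)}
\]
both $x$ and $x+e$ are solutions with output $y$. Thus (a) fails.
\end{IEEEproof}

\begin{rem}
Consider $\dot x_1=x_2$, $\dot x_2=x_3+\sin x_2$, $\dot x_3=0$, $y=x_1$. For the constant function $z=\varepsilon\one_2$ we find $CVf(\cdot,z)=(\sin\varepsilon)\,C\Phi(\cdot,t_0)\one_3$. The map in A2 therefore sends $z$ to $(\sin\varepsilon)\one_3$ and $0$ to $0$ on every window, so A2 fails. Corollary 3.1 below gives $\gamma(J,R)=0$. Hence A3 is strictly weaker than A1--A2.
\end{rem}

\section{Application}
We now consider the triangular systems
\begin{equation}
\begin{aligned}
\dot x_i&=a_{i+1}(t,y,u)x_{i+1}+f_i(t,y,x_1,\ldots,x_i,u),\quad i=1,\ldots,n-1,\\
\dot x_n&=f_n(t,y,x_1,\ldots,x_n,u),\qquad\qquad y=c(t,u)x_1 .
\end{aligned}\tag{3.1}
\end{equation}
Here $A$ has the entries $a_2,\ldots,a_n$ on its superdiagonal and $C=c\one_1'$. The application in \cite{TK} has $c=1$, functions $f_1,\ldots,f_{n-1}$ independent of the unmeasured states, and $a_2\cdots a_n\neq0$. We keep the standing regularity assumptions and fix $R$.

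\noindent\textbf{H1.} The nonnegative functions $L_{ij}\in L_\infty(J)$ satisfy
\begin{equation}
|f_i(t,z)-f_i(t,\bar z)|\le\sum_{j\le i}L_{ij}(t)|z_j-\bar z_j|\qquad\text{for }|z|,|\bar z|\le R. \tag{3.2}
\end{equation}

\noindent\textbf{H2.} Along $(u,y)$, each $a_i$ is either a.e.\ nonnegative or a.e.\ nonpositive on $J$.

Such $L_{ij}$ always exist, and $f_R$ satisfies (3.2) on all of $\R^n$. Choose positive numbers $\alpha_i\ge\int_J|a_i|$ and put
\begin{equation}
\omega_1:=1,\quad\omega_i:=4\alpha_i\omega_{i-1},\quad\Omega:=\diag(\omega_i),\qquad
\Lambda:=\sum_{j\le i}\frac{\omega_i}{\omega_j}\int_JL_{ij}(t)\,dt. \tag{3.3}
\end{equation}
The number $\Lambda$ involves only upper bounds on the dynamics, and it can be made arbitrarily small by shortening $J$. When $\Psi>0$ we also put
\[
\chi:=\|c\|_2\max_k\omega_k\sqrt{(\Psi^{-1})_{kk}} .
\]
Since $\Psi_{11}=\|c\|_2^2$, we have $\chi\ge1$.

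\begin{prop}
Let (3.1) satisfy H1 and H2.

(i) Let $\Lambda<1/4$ and let $x$ be a solution with output $y$ and $\|x\|<R$. If $\Psi>0$, no other solution bounded by $R$ has output $y$. If $\Psi$ is singular, there are other solutions with output $y$ arbitrarily close to $x$.

(ii) If $\Psi>0$, there is a weight $q$ with $\Lip_q\F_{K_0}\le60\Lambda$. In particular $\gamma(J,R)\le60\Lambda$. If also $\Lambda<1/60$, then for every $\eta\in L_2$ and every continuous $z_0$ the iterates of $\F_{K_0}$ converge to a solution $z^*$ of (2.1), and
\begin{equation}
\|\Omega(z_\nu-z^*)\|\le10\chi\,(60\Lambda)^\nu\,\|\Omega(z_0-z^*)\|. \tag{3.4}
\end{equation}

(iii) If $\Psi>0$ and $\Lambda<1/60$, then for every solution $z$ of (2.1) and every $k$,
\begin{align}
\|\eta-Cz^*\|_2&\le\cosh(\Lambda/2)\,\|\eta-Cz\|_2, \tag{3.5}\\
|z_k^*(t_0)-z_k(t_0)|&\le\exp(3\Lambda/2)\sqrt{(\Psi^{-1})_{kk}}\;\|\eta-Cz\|_2. \tag{3.6}
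\end{align}
\end{prop}

By (3.5), a sequence of linear least-squares problems minimizes the nonconvex output error of the model (2.1) to within a factor $1.0001$ of its global minimum. By (3.6), the noise gain is at most $1.03$ times that of least squares for $f=0$.

\begin{rem}
Neither H2 nor a bound on $\Lambda$ can be dropped. Take $n=3$, $c=1$ and $f_1=f_2=0$.

(a) On $J=[0,4h]$ let $a_2$ be the indicator of $[0,h]\cup[3h,4h]$. Let $a_3$ equal $1$ on $[h,2h]$, $-\exp(-h)$ on $(2h,3h]$ and $0$ elsewhere, and let $f_3=x_3$. Then $\Psi>0$ because $\int_Ja_3\ne0$, and $\Lambda=4h$ is arbitrarily small. The solution starting at $\one_3$ has zero output, because $\int_Ja_3(t)\exp(t)\,dt=0$.

(b) On $J=[0,3]$ let $a_2$ be the indicator of $[0,1]\cup[2,3]$, let $a_3$ be that of $[1,2]$, and let $f_3=-\pi^2a_3x_2$. Then H2 holds, $\Psi>0$ and $\Lambda=4\pi^2$ with $\alpha_3=1$. The solution starting at $\one_3$ again has zero output. The thresholds in Proposition 3.1 are therefore optimal up to absolute factors.
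\end{rem}

For the proof we replace $x_i$ by $\pm\omega_ix_i$, with suitable signs. The map $\F_{K_0}$ is equivariant under this change. We may thus assume that
\begin{equation}
a_i\ge0,\qquad\int_Ja_i\le\tfrac14,\qquad\Omega=I,\qquad\Lambda=\sum_{j\le i}\int_JL_{ij}. \tag{3.7}
\end{equation}
Then $\Phi$ is upper triangular, $|\Phi_{kl}(t,s)|\le4^{k-l}$ for $k\le l$, and $\Phi(t,s)\ge0$ entrywise for $t\ge s$. Let $P$ be the orthogonal projection of $L_2$ onto the outputs of $\dot e=Ae$. If $\Psi>0$, then $P=CK_0$.

Let $S(t)=\diag(S_i(t))$ be positive, with $S(t_0)=I$, and suppose that the sum $\lambda$ of the total variations of the $\log S_i$ is finite. We call $e$ an \emph{$S$-motion} if $S^{-1}e$ is absolutely continuous with derivative $S^{-1}Ae$. The solutions of $\dot e=(A+d(t))e$ with $d$ diagonal are $S$-motions. So are the left-continuous solutions of $\dot e=Ae$ in which components are multiplied by positive factors at finitely many instants.

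\begin{lem}
Every $S$-motion satisfies
\begin{equation}
\|Ce\|_2\le\cosh(\lambda/2)\,\|PCe\|_2. \tag{3.8}
\end{equation}
If $e(t_0)$ is supported on an index set $N$ for which the principal submatrix $\Psi_N$ is positive definite, then
\begin{equation}
|e_k(t_0)|\le\exp(\lambda)\sqrt{(\Psi_N^{-1})_{kk}}\;\|Ce\|_2,\qquad k\in N. \tag{3.9}
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\phi^S_{ik}$ be the $i$th component of the $S$-motion starting at $\one_k$. It vanishes for $i>k$ and, with $a_{n+1}:=0$,
\[
\phi^S_{ik}(t)=S_i(t)\Big(\delta_{ik}+\int_{t_0}^t\frac{a_{i+1}(s)\,\phi^S_{i+1,k}(s)}{S_i(s)}\,ds\Big).
\]
For $N\subset\{i,\ldots,n\}$ with $m$ elements in increasing order, and $t_0=r_0\le r_1\le\dots\le r_m\le\tau$, put
\[
U^S_{i,N}(r):=\det[\phi^S_{ik}(r_l)]_{1\le l\le m,\;k\in N},\qquad U^S_{i,\emptyset}:=1 .
\]
Extract $S_i(r_l)$ from row $l$ and subtract from each row the preceding one. This gives
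\[
U^S_{i,N}(r)=\int\Big(\prod_{l=1}^m\frac{S_i(r_l)}{S_i(s_l)}\Big)\,U^S_{i+1,N\setminus\{i\}}(s)\prod_l a_{i+1}(s_l)\,ds_l,\qquad s_l\in[r_{l-1},r_l].
\]
If $i\notin N$, the integration variables are $s_1,\ldots,s_m$. If $i\in N$, they are $s_2,\ldots,s_m$, and $s_1:=t_0$ occurs only in the first product.

The intervals $[s_l,r_l]$ do not overlap. The logarithm of the first product therefore lies between minus the negative variation and the positive variation of $\log S_i$. Downward induction on $i$ gives, for $U^S:=U^S_{1,N}$,
\begin{equation}
0\le\mu_-U^I\le U^S\le\mu_+U^I,\qquad\mu_+/\mu_-=\exp(\lambda), \tag{3.10}
\end{equation}
with constants $0<\mu_-\le1\le\mu_+$ independent of $N$. The basic composition formula \cite{Kar} states that
\[
\Delta_N^{ST}:=\det[\langle c\phi^S_{1k},c\phi^T_{1l}\rangle]_{k,l\in N}=\int_{r_1<\dots<r_m}U^S(r)U^T(r)\prod_lc(r_l)^2\,dr .
\]
Consequently $\mu_-^2\Delta_N^{II}\le\Delta_N^{SS}\le\mu_+^2\Delta_N^{II}$ for every $N$. By Cramer's rule, the $k$th diagonal entry of the inverse Gram matrix of $\{c\phi^S_{1l}\}_{l\in N}$ is
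\[
\Delta^{SS}_{N\setminus\{k\}}/\Delta^{SS}_N\le\exp(2\lambda)(\Psi_N^{-1})_{kk}.
\]
The Cauchy--Schwarz inequality now yields (3.9).

For (3.8) we may assume that $c$ is not a.e.\ zero. Take $N$ maximal with $\Delta_N^{II}>0$. It is also maximal with $\Delta_N^{SS}>0$, so it indexes a basis of the outputs of the $S$-motions as well as a basis of the range of $P$. As in Kantorovich's inequality, integrate $(\mu_+U^I-U^S)(U^S-\mu_-U^I)\ge0$ to get
\[
(\mu_++\mu_-)\Delta_N^{IS}\ge\Delta_N^{SS}+\mu_+\mu_-\Delta_N^{II}\ge2\sqrt{\mu_+\mu_-\Delta_N^{SS}\Delta_N^{II}} .
\]
Thus $\Delta_N^{IS}/\sqrt{\Delta_N^{SS}\Delta_N^{II}}\ge1/\cosh(\lambda/2)$. This quotient is the product of the singular values of $P$ restricted to the outputs of the $S$-motions. Each of them is at most $1$, so each is at least $1/\cosh(\lambda/2)$.
\end{IEEEproof}

\begin{lem}
If $\Lambda<1/4$, the difference $e$ of any two solutions of (2.1) satisfies (3.8) and (3.9) with $\lambda=\Lambda$.
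\end{lem}

\begin{IEEEproof}
By (3.2), $\dot e=(A+D)e$ for a measurable lower triangular $D$ with $|D_{ij}|\le L_{ij}$. Let $H$ be strictly lower triangular, with $H(t_0)=0$, and solve
\begin{equation}
\dot H+d=AH-HA+D+DH-Hd, \tag{3.11}
\end{equation}
where $d$ is the diagonal part of $AH-HA+D$. The right side is lower triangular with diagonal part $d$, so this is a Riccati equation for $H$. Put $h(t):=\sum_{k,l}\max_{[t_0,t]}|H_{kl}|$ and $\delta(t):=\sum_k\int_{t_0}^t|d_{kk}|$. Integrating the moduli of all entries of (3.11) and using (3.7), we obtain
\[
h+\delta\le\tfrac12h+\Lambda+\Lambda h+\delta h .
\]
As long as $\delta\le1/4$, this gives $\delta\le\Lambda<1/4$ and $h\le\Lambda/(\frac12-2\Lambda)$. By continuity, $H$ exists on $J$ and $\delta(\tau)\le\Lambda$.

By (3.11), $\tilde e:=(I+H)^{-1}e$ solves $\dot{\tilde e}=(A+d)\tilde e$, so it is an $S$-motion with $\lambda\le\Lambda$. It has the same initial value and the same first component as $e$. Apply Lemma 3.1.
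\end{IEEEproof}

The next lemma is due to Rump \cite{Rum}, with $3+2\sqrt2$ in place of $6$. We include the short argument for this weaker form.

\begin{lem}
Let $M$ be a real square matrix such that $I-\Sigma M$ is nonsingular for all real diagonal $\Sigma$ with $|\Sigma|\le\varepsilon$. Then $|M_{k_1k_2}M_{k_2k_3}\cdots M_{k_rk_1}|\le(6/\varepsilon)^r$ for all indices $k_1,\ldots,k_r$.
\end{lem}

\begin{IEEEproof}
The hypothesis is preserved by diagonal similarities, by relabelling, and by passing to principal submatrices. Let $\mu$ be the largest geometric mean of the moduli along a cycle, and assume $\mu>0$. Let $\rho_k\ge1$ be the largest product of the moduli of the entries of $M/\mu$ along a possibly empty path starting at $k$. Then $|M_{kl}|\rho_l\le\mu\rho_k$. After a similarity and restriction to a maximizing simple cycle, we may assume that $M$ is $r\times r$, that $|M_{kl}|\le\mu$, and that $|M_{12}|=\dots=|M_{r1}|=\mu$.

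Choose $v_k=\pm3^{-k}$ successively, so that $M_{k,k+1}v_{k+1}$ and $\sum_{l\le k}M_{kl}v_l$ do not have opposite signs. For $k<r$,
\[
|(Mv)_k|\ge\mu\Big(3^{-k-1}-\sum_{l\ge k+2}3^{-l}\Big)=\frac\mu6|v_k| ,
\]
while $|(Mv)_r|\ge\mu(\frac13-\frac16)\ge\frac\mu6|v_r|$. So $v=\Sigma Mv$ for a diagonal $\Sigma$ with $|\Sigma|\le6/\mu$. Therefore $6/\mu>\varepsilon$.
\end{IEEEproof}

Assume for the next two lemmas that $\Psi>0$. The operator $G_0$ has the bounded kernel
\[
G(t,s)=\begin{cases}\Phi(t,t_0)\,[\Psi^{-1}\Psi(s)-I]\,\Phi(t_0,s),&t\le s,\\ \Phi(t,t_0)\,\Psi^{-1}\Psi(s)\,\Phi(t_0,s),&t>s.\end{cases}
\]
The function $e=G(\cdot,s)b$ is the unique left-continuous solution of $\dot e=Ae$ with jump $b$ at $s$ and $PCe=0$. A jump at $\tau$ has no effect on $J$, in agreement with $G(\cdot,\tau)=0$. For points $p=(i,t)$ and $\bar p=(j,s)$ of $\{1,\ldots,n\}\times J$ we write $G(p,\bar p):=G_{ij}(t,s)$.

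Single entries of $G$ can be large when $\Psi$ is nearly singular. The key fact is that long products of them grow at a universal rate.

\begin{lem}
For all points $p_0,\ldots,p_m$ we have $\prod_{k=1}^m|G(p_{k-1},p_k)|\le10\chi\cdot60^m$.
\end{lem}

\begin{IEEEproof}
First let the points $p_k=(i_k,r_k)$ be distinct. Let $M$ be the matrix $[G(p_k,p_l)]_{k,l=0}^m$ with a number $\delta$ added to its $(m,0)$ entry, where
\[
|\delta|\le\delta_m:=6\chi^{-1}(2/5)^{m+1},
\]
and $\delta=0$ if $m=0$. We claim that $I-\Sigma M$ is nonsingular whenever $\Sigma=\diag(\sigma_k)$ and $|\Sigma|\le1/4$.

Suppose that $v=\Sigma Mv$, and put $e:=\sum_lG(\cdot,r_l)\one_{i_l}v_l$. Then $PCe=0$, and $\dot e=Ae$ between the instants $r_k$. At $r_k$ the component $e_{i_k}$ is multiplied by $1+\sigma_k$. At $r_m$ the component $e_{i_m}$ receives, in addition, the jump $b:=\sigma_m\delta v_0$. We have $|b|\le|\delta|\,\|e\|/16$, because $v_0=\sigma_0e_{i_0}(r_0)$ when $m\geq 1$.

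Write $e=e^a+e^b$, where $e^b$ vanishes up to $r_m$, jumps to $b\one_{i_m}$, and then obeys the multiplicative rule. Then $e^a$ is an $S$-motion with $\lambda\le(m+1)\log(4/3)$. The forward transition matrices of the system with jumps are nonnegative and entrywise at most $\theta\Phi$, where $\theta:=(5/4)^{m+1}$. Hence
\[
\|e^b\|\le\theta|b|,\qquad\|e^a\|\le\tfrac43\theta|e^a(t_0)|,\qquad\|PCe^a\|_2=\|PCe^b\|_2\le\theta\|c\|_2|b| .
\]
Lemma 3.1 gives $|e^a(t_0)|\le(4/3)^{3(m+1)/2}\chi\theta|b|$. Since $(5/4)^2(4/3)^{3/2}<5/2$ and $\chi\ge1$,
\[
\|e\|\le\tfrac73\chi(5/2)^{m+1}|b|\le\tfrac78\|e\| .
\]
Thus $e=0$, $b=0$ and $v=0$, which proves the claim.

We apply Lemma 3.3 twice. With $\delta=0$, it shows that every closed path of length $r$ has product at most $24^r$ in modulus. For $m\ge1$, take $\delta=\pm\delta_m$ so that $|M_{m0}|\ge\delta_m$. Then
\[
\prod_{k=1}^m|G(p_{k-1},p_k)|\le24^{m+1}/\delta_m=10\chi\cdot60^m .
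\]
A path with repeated points is reduced to this case by deleting closed subpaths.
\end{IEEEproof}

Define $q_i(t)$ as the supremum of $60^{-m}\prod_{k=1}^m|G(p_{k-1},p_k)|$ over all $m\ge0$ and all paths with $p_0=(i,t)$. By Lemma 3.4,
\begin{equation}
1\le q_i(t)\le10\chi,\qquad q_i(t)=\max\Big\{1,\ \tfrac1{60}\sup_{l,r}|G_{il}(t,r)|\,q_l(r)\Big\}. \tag{3.12}
\end{equation}
This weight would suffice if each $f_i$ depended on $x_i$ only. For triangular dependence we need $\bar q_i:=\max_{j\le i}q_j$.

\begin{lem}
$|G_{ki}(t,s)|\,\bar q_i(s)\le60\,\bar q_k(t)$ for all $k,i,t,s$.
\end{lem}

\begin{IEEEproof}
Let $\Gamma<\infty$ be the least constant for which this holds in place of $60$. Fix $j\le i$ and $s$. If $j=i$ or $q_j(s)=1$, then (3.12) gives $|G_{ki}(t,s)|q_j(s)\le60q_k(t)$. Assume that $j<i$ and $q_j(s)>1$.

For a point $(l,r)$ put $b:=\one_lq_l(r)/60$ and $\zeta:=G(\cdot,r)b$. By (3.12), $|\zeta_k|\le q_k$ for all $k$, and the supremum of $|\zeta_j(s)|$ over $(l,r)$ is $q_j(s)$. Let $H(t)=0$ for $t\le s$. For $t>s$ let $H(t)$ be the strictly lower triangular part of $\Phi(t,s)\one_i\one_j'\Phi(s,t)$. The latter matrix solves $\dot X=AX-XA$, so
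\[
\dot H=AH-HA-\Theta,\qquad\Theta:=\text{the diagonal part of }AH-HA .
\]
The entry $H_{km}$ vanishes unless $j\le m<k\le i$, and $|H_{km}|\le4^{k-i}4^{j-m}$. So the absolute row and column sums of $H$ are at most $4/3$, and
\[
\sum_m\int_J|\Theta_{mm}|\le2\sum_m\int_Ja_{m+1}|H_{m+1,m}|\le\tfrac12(i-j)4^{1-(i-j)}\le\tfrac12 .
\]

The function $e:=H\zeta$ has $e_1=0$, hence $PCe=0$. It solves $\dot e=Ae-\Theta\zeta$, with jumps $\one_i\zeta_j(s)$ at $s$ and $H(r+)b$ at $r$; these add if $r=s$, and a jump at $\tau$ is ignored. By superposition,
\[
G(t,s)\one_i\,\zeta_j(s)=H(t)\zeta(t)-G(t,r)H(r+)b+\int_JG(t,\rho)\Theta(\rho)\zeta(\rho)\,d\rho .
\]
We bound the $k$th components on the right. The first is at most $\frac43\bar q_k(t)$, because $H$ is lower triangular. The second is at most
\[
\frac1{60}\sum_{m>l}|G_{km}(t,r)|\,|H_{ml}(r+)|\,\bar q_m(r)\le\frac\Gamma{45}\,\bar q_k(t).
\]
The third is at most $30q_k(t)$, by (3.12). Taking the supremum over $(l,r)$, and then over $j,i,k,s,t$, we find $\Gamma\le\max\{60,\ \frac{94}3+\frac\Gamma{45}\}$. Hence $\Gamma\le60$.
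\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition 3.1]
(i) If $\Psi>0$, uniqueness follows from Lemma 3.2 and (3.9). Let $\Psi$ be singular. The claim is trivial if $c=0$ a.e., so take a maximal nonempty $N$ with $\Psi_N>0$. Its complement is nonempty. Let $z_\xi$ be the solution of (2.1) starting at $\xi$.

Fix the coordinates of $\xi$ outside $N$. The map $\xi_N\mapsto PCz_\xi$ is continuous between spaces of the same dimension. By Lemma 3.2 it multiplies distances by at least a fixed positive constant. Its range is therefore closed, and it is open by invariance of domain, so the map is onto. Choose $\xi_N$ with $PCz_\xi=PCx$. Then $Cz_\xi=Cx$ by (3.8). The same lower bound shows that $\xi\to x(t_0)$ as the fixed coordinates tend to those of $x(t_0)$. For such $\xi$ close to $x(t_0)$ and different from it, $\|z_\xi\|<R$, so $z_\xi$ is another solution of (3.1) with output $y$.

(ii) By (3.2) and monotonicity of $\bar q_i$ in $i$, we have
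\[
|f_{R,i}(s,z(s))-f_{R,i}(s,\bar z(s))|\le\bar q_i(s)\sum_{j\le i}L_{ij}(s)\,\|z-\bar z\|_{\bar q}.
\]
Multiply by $|G_{ki}(t,s)|$, apply Lemma 3.5, sum over $i$ and integrate. This gives $\Lip_{\bar q}\F_{K_0}\le60\Lambda$. The lemma is applied pointwise, so measurability of $\bar q$ is not needed. Banach's theorem and $1\le\bar q_i\le10\chi$ give (3.4). By (2.3), the fixed point $z^*$ solves (2.1) and satisfies $P(\eta-Cz^*)=0$.

(iii) Put $r:=\eta-Cz^*$ and $e:=z^*-z$, so that $\eta-Cz=r+Ce$ and $Pr=0$. Then $\|PCe\|_2\le\|\eta-Cz\|_2$, and (3.6) follows from Lemma 3.2 and $\cosh(\Lambda/2)\le\exp(\Lambda/2)$. Define $\vartheta\in[0,\pi/2)$ by $\cos\vartheta=1/\cosh(\Lambda/2)$. By (3.8),
\[
|\langle r,Ce\rangle|=|\langle r,(I-P)Ce\rangle|\le\sin\vartheta\,\|r\|_2\|Ce\|_2 .
\]
Hence $\|r+Ce\|_2^2\ge\cos^2\vartheta\,\|r\|_2^2$, which is (3.5).
\end{IEEEproof}

The following criteria involve only the coefficients and need no bound on the state or on $\Lambda$.

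\begin{cor}
(i) Let (3.1) satisfy H2. The approximate SEDP is solvable on every window $[t_0,t]\subset J$ if and only if none of $c,a_2,\ldots,a_n$ vanishes a.e.\ on an interval $[t_0,t]$, $t>t_0$. In that case $\gamma(J,R)=0$ for all $R$.

(ii) Without H2, if $ca_2\cdots a_n\ne0$ on a subset of $J$ of positive measure, then $\gamma(J,R)=0$ for all $R$, and the approximate SEDP is solvable on $J$.
\end{cor}

\begin{IEEEproof}
(i) If one coefficient vanishes near $t_0$, then $\Psi(t)$ is singular for $t$ near $t_0$, and Proposition 3.1(i) excludes observability on short windows. Otherwise normalize the signs and put $\phi_k:=\Phi_{1k}(\cdot,t_0)$. These iterated integrals are positive for $t>t_0$, and $\phi_{k+1}(t)\le\phi_k(t)\int_{t_0}^ta_{k+1}$. If $\xi_k$ is the first nonzero coordinate of $\xi$, then $\sum_l\xi_l\phi_l=(\xi_k+o(1))\phi_k$ has no zero just to the right of $t_0$. So $\Psi(t)>0$ for all $t>t_0$. Since $\Lambda\to0$ as the window shrinks, Propositions 3.1(ii) and 2.2(i) give $\gamma([t_0,t],R)=0$ for all $t$ and $R$.

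(ii) We use the high-gain scaling. Let $s$ be an interior common Lebesgue point of the coefficients at which their product is nonzero. On $[s,s+h]$ use the time $(t-s)/h$ and the states $h^{i-1}x_i$. As $h\to0$, the rescaled coefficients converge in $L_2(0,1)$ to nonzero constants. The Gramians converge to a positive definite matrix, so the kernels $G$ stay bounded, while the rescaled Lipschitz bounds $h^{i-j+1}L_{ij}$ tend to zero. Hence $\gamma([s,s+h],R)\to0$, and Proposition 2.2(i) applies.
\end{IEEEproof}

\begin{exm}
Let $u^\pm:=\max\{\pm u,0\}$, where $u$ is measurable and $|u|\le1$, and consider
\[
\dot x_1=u^+x_2,\qquad\dot x_2=u^-x_3+\sin x_2,\qquad\dot x_3=\cos x_2,\qquad y=x_1 .
\]
Here $a_2a_3\equiv0$, so neither the triangular result of \cite{TK} nor those of \cite{BT,TBT} apply. No clipping is needed. On a window of length $h$ we may take $\alpha_2=\alpha_3=h$, which gives $\Lambda=h+4h^2$. Thus $\Lambda<1/120$ for $h\le1/125$. The Gramian is positive definite exactly when $\int_{t_0}^tu^-$ is not a.e.\ constant on $\{t:u(t)>0\}$. This holds, for instance, for $u=\varepsilon\sin(4\pi t/h)$ with any $\varepsilon\in(0,1]$. For all such inputs the iteration converges from every initial guess, with ratio at most $1/2$.
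\end{exm}

\section{Additional Hypotheses and Hybrid Observer}
The hybrid observer of \cite{TK} draws all its corrections from the first window. We now use each window in turn, as in \cite{KJ}, to obtain a bound under persistent disturbances. Put $t_m:=t_0+mh$ and $J_m:=[t_m,t_{m+1}]$. Consider (3.1) in the form
\[
\dot x=A(t)x+f(t,x)+w,\qquad\eta=c(t)x_1+v,
\]
with $v,w$ locally in $L_2$. The coefficients are those evaluated from the available signals, and any resulting mismatch is included in $w$.

\noindent\textbf{H3.} On every $J_m$, H1 holds with $R=\infty$, H2 holds, and $\Lambda\le1/120$, with the same numbers $\alpha_i$ for all $m$. There are $\mu,\bar c>0$ such that the Gramian of each $J_m$ is at least $\mu I$ and $\|c\|_{L_2(J_m)}\le\bar c$.

The signs of the $a_i$ may differ between windows, and the restriction on $h$ does not involve $\mu$. Let $\F_m$ be the map $\F_{K_0}$ of the window $J_m$, without clipping. For an integer $\nu\ge1$ and arbitrary $\hat x^0(t_0)$, define
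\begin{equation}
\dot{\hat x}^m=A(t)\hat x^m+f(t,\hat x^m)\ \text{ on }J_m,\qquad\hat x^{m+1}(t_{m+1}):=\big(\F_m^{\,\nu}(\hat x^m)\big)(t_{m+1}). \tag{4.1}
\end{equation}
The estimate equal to $\hat x^m$ on $[t_m,t_{m+1})$ is causal.

\begin{prop}
Assume H3. Put $\bar\chi:=\bar c\mu^{-1/2}\max_k\omega_k$ and $E_m:=\max_{J_m}|\Omega(\hat x^m-x)|$. There is a constant $\kappa$, independent of $m$ and $\nu$, such that
\begin{equation}
E_{m+1}\le20\bar\chi\,2^{-\nu}E_m+\kappa\big(\|v\|_{L_2(J_m)}+\|w\|_{L_1(J_m\cup J_{m+1})}\big). \tag{4.2}
\end{equation}
Hence, for $\nu>\log_2(20\bar\chi)$, the error is globally exponentially input-to-state stable with respect to these norms of $v$ and $w$. Any exponential rate is attained by increasing $\nu$.
\end{prop}

\begin{IEEEproof}
Use the coordinates (3.7) on each window; changes of sign do not affect the norms. On $J_m$ we have $\chi\le\bar\chi$ and
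\[
\|K_0v\|\le\tfrac43(\bar\chi/\bar c)\|v\|_2,\qquad\|G_0w\|\le\tfrac43\big(1+\tfrac43\bar\chi\big)\|w\|_1 .
\]
Apply (2.6) with the weight $\bar q$ and $\ell=1/2$. The error $\epsilon$ just after the reset at $t_{m+1}$ satisfies
\[
|\epsilon|\le10\bar\chi\big(2^{-\nu}E_m+2\|K_0v\|+2\|G_0w\|\big).
\]
Integration of the error equation over $J_{m+1}$ gives
\[
E_{m+1}\le|\epsilon|+(\tfrac14+\Lambda)E_{m+1}+\|w\|_{L_1(J_{m+1})}.
\]
Since $\frac14+\Lambda<\frac12$, these inequalities yield (4.2). The same integration on $J_0$ bounds $E_0$ in terms of the initial error and $w$, and iteration of (4.2) gives the last assertions.
\end{IEEEproof}

Weak excitation thus enlarges the constants in (4.2), but it costs only logarithmically many iterations and never requires a shorter window.

\section{Conclusion}
The gain (2.5) is the best contraction ratio that a linear estimator can approach in a weighted uniform norm. Requiring it to be less than one strictly weakens the hypotheses of \cite{TK} and gives state estimation on a fixed window, with a noise bound. For single-output triangular systems with couplings of constant sign, on windows with $\Lambda<1/60$, positivity of the Gramian alone decides observability and guarantees convergence of the least-squares iteration. The constants have not been optimized. An explicit exact criterion for couplings that change sign, and an extension of Section III to several outputs, remain open.

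\end{document}
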